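# Separating additive from multiplicative long-memory noise in nonparametric regression, with and without the time order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $h=f^2$ in the random design model $y_i=f(t_i)\varepsilon_i+\sigma z_i$ when the level $\sigma$ and the autocovariances of the two Gaussian noises may be unknown. Under i.i.d. noise, $h$ is not identifiable unless $\sigma$ is known. We show that long memory in the multiplicative noise makes a nonconstant $h$ estimable, even from the unordered scatter plot. We find the minimax rates in probability over Laguerre–Sobolev balls for ordered and for unordered data, and attain them adaptively with no logarithmic loss. For ordered data, neither the memory of the additive noise nor ignorance of $\sigma$ affects the rate. For unordered data, the rate couples the two memory parameters and need not be monotone in the multiplicative one. Even when $\sigma$ is known, it can be polynomially faster than the rate obtained by smoothing the squared responses.

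**AMS Subject Classification:** 62G05, 62G08, 62G20, 62M10

## 1 Introduction

Let

$$y_i=f(t_i)\varepsilon_i+\sigma z_i,\qquad i=1,\dots,N,\tag{1}$$

where the $t_i$ are i.i.d. with a known density $g$ on $[0,b]$. The sequences $(\varepsilon_i)$ and $(z_i)$ are stationary, centered and Gaussian, with unit variance and autocovariances decaying with exponents $\alpha_1$ and $\alpha_2$. The design and the two noises are independent. The target is $h=f^2$.

Benhaddou (2020) studies this model with $\sigma$ known, and remarks that $\sigma$ could be estimated from the data. There is an obstacle: the law of a pair $(t_i,y_i)$ depends only on $h+\sigma^2$, so under i.i.d. noise the two terms cannot be separated. Moreover, the estimator of that paper is symmetric in the pairs and never looks at their order. We ask how well the two noises can be separated under long memory, and whether the order is needed to do it.

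We therefore consider two observation schemes. *Ordered data* are the pairs $(t_i,y_i)$. *Unordered data* are the pairs $(t_{\varpi(i)},y_{\varpi(i)})$, where $\varpi$ is an independent, unobserved, uniform permutation. A lower bound for unordered data applies to every symmetric estimator.

Variance functions under independent errors are treated by Brown and Levine (2007) and Cai and Wang (2008), and with two noise sources by Chesneau, El Kolei, Kou and Navarro (2020). Under long memory, Yang (2001) showed that the minimax risk for a regression function is the i.i.d. rate plus the risk of estimating its mean; see also Kulik and Raimondo (2009). Guo and Koul (2008) and Kulik and Wichelhaus (2011, 2012) derived limit theorems for kernel variance estimators with a single long-memory noise. We know of no earlier minimax bounds for separating two such noises. Our lower bounds build on the work of Han and Niles-Weed (2024) on random permutations of independent observations, which was sharpened by Liang and Han (2025).

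For Laguerre series, Comte and Genon-Catalot (2018) observed that the variance grows only like the square root of the number of terms. For the same reason, the nonparametric part of our rates is $N^{-4s/(4s+1)}$ for smoothness $s$.

Our objective is to determine the minimax rates. Suppose that $\sigma^2$ is known to within $\Delta\in[0,\infty]$. We prove that the minimax squared error, measured by its quantiles, has order

$$r_N^{\rm ord}=N^{-\frac{4s}{4s+1}}+N^{-2\alpha_1}\tag{2}$$

for ordered data, and order

$$r_N^{\rm un}=N^{-\frac{4s}{4s+1}}+N^{-2\alpha_1}+N^{-\alpha_1-\alpha_2}+\min\left\{\Delta^2+N^{-2\alpha_2},\ N^{-(1-\alpha_1)}\right\}\tag{3}$$

for unordered data.

The reason separation is possible without the order is as follows. Given the noise, the scatter plot has regression function $\bar\varepsilon f(t)+\sigma\bar z$, where bars denote sample means. Under long memory $\bar\varepsilon$ has order $N^{-\alpha_1/2}\gg N^{-1/2}$, so a faint affine image of $f$ is visible in the mean of the responses. Only $x=\sigma^2$ makes $(h+\sigma^2-x)^{1/2}$ an affine function of that image.

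## 2 Estimation Algorithm

Write $\langle\phi,\chi\rangle=\int_0^b\phi\chi g$, $\langle\phi\rangle=\langle\phi,1\rangle$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Let $\varphi_l(t)=e^{-t/2}L_l(t)$, $l\ge0$, be the Laguerre functions, and let $\tilde\varphi_l$ be their Gram–Schmidt orthonormalization in this inner product. Let $P_M$ be the orthogonal projection onto $\mathcal V_M={\rm span}(\varphi_0,\dots,\varphi_{M-1})$. For bounded $\phi$ put

$$\Psi[\phi](t)=\det\begin{pmatrix}1&\langle\phi\rangle&1\\ \langle\phi\rangle&\langle\phi^2\rangle&\phi(t)\\ \langle\phi^2\rangle&\langle\phi^3\rangle&\phi^2(t)\end{pmatrix},\qquad D(\phi)=\frac16\,\mathbb E\prod_{1\le i<j\le3}\big(\phi(t_i)-\phi(t_j)\big)^2 .$$

The function $\Psi[\phi]$ is orthogonal to $1$ and $\phi$.

Number the observations as they are received, and let $n=\lfloor N/3\rfloor$. The algorithm uses a lower bound $M_1$ for $f$, a guess $\sigma_0$ for $\sigma$, and two tuning constants $\kappa_1,\kappa_2$.

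**Step 1: the total variance.** Set

$$\hat v_M=\sum_{l<M}\hat\theta_l\tilde\varphi_l,\qquad \hat\theta_l=\frac1n\sum_{j=1}^n y_{3j-2}^2\,\tilde\varphi_l(t_{3j-2}).$$

Let $\mathcal M$ be the set of powers of two in $[\ln N,N/\ln N]$. Following Lepski (1991), take the least $M\in\mathcal M$ such that $\|\hat v_{M'}-\hat v_M\|\le\kappa_1\sqrt{M'/N}$ for all larger $M'\in\mathcal M$. Call the resulting estimator $\hat v$, and put $\psi=\hat v-\langle\hat v\rangle$.

**Step 2: the additive level.** Define

$$\mathsf L(\chi)=\frac1n\sum_{j=1}^nU_j\,y_{3j}\,\chi(t_{3j}),\qquad U_j=\begin{cases}y_{3j-1}\psi(t_{3j-1})&\text{for ordered data},\\ 1&\text{for unordered data}.\end{cases}$$

For $x\in\mathcal X=[0,\min\hat v-M_1^2/2]$ let $\phi_x=(\hat v-x)^{1/2}$. Let $\hat x$ be a point nearest to $\sigma_0^2$ in the set

$$\big\{x\in\mathcal X:\ |\mathsf L(\Psi[\phi_x])|\le\kappa_2/\sqrt N\big\},\tag{4}$$

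and put $\tilde f=\phi_{\hat x}$. For unordered data the estimator is $\hat h=\tilde f^2$.

**Step 3: the cross term (ordered data only).** With $\mathsf K(\chi)=\langle\tilde f,\psi\rangle\langle\tilde f,\chi\rangle-\mathsf L(\chi)$, set

$$\hat f=\tilde f-\langle\tilde f\rangle+\langle\tilde f,\psi\rangle\frac{\mathsf K(1)}{\mathsf K(\psi)},\qquad \hat h=\hat f^2 .\tag{5}$$

If any step is undefined, put $\hat h=0$. Using lagged observations to recover a loading is a familiar idea in factor models; see Lam, Yao and Bathia (2011).

We work under the following conditions.

**Assumption A.1.** For known constants $0<M_1<\sigma_0<M_2$, both $f$ and $\sigma$ take values in $[M_1,M_2]$, and $|\sigma^2-\sigma_0^2|\le\Delta$. Here $\Delta\in[0,\infty]$ may depend on $N$.

**Assumption A.2.** The density $g$ is bounded above and away from zero on $[0,b]$.

**Assumption A.3.** For some $s>1/2$, $h$ is the restriction to $[0,b]$ of a series $\sum_l\theta_l\varphi_l$ with $\sum_l(l\vee1)^{2s}\theta_l^2\le A^2$.

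**Assumption A.4.** $D(f)\ge D_0>0$.

**Assumption A.5.** Let $0<\alpha_1<1$ and $0<\alpha_2\le1$. The autocovariances $\gamma_j(\ell)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i\ell\lambda}\Gamma_j(\lambda)d\lambda$ of $\varepsilon$ $(j=1)$ and $z$ $(j=2)$ satisfy, for positive constants $c_1,c_2$,

$$c_1|\lambda|^{\alpha_j-1}\le\Gamma_j(\lambda)\le c_2|\lambda|^{\alpha_j-1},\qquad|\gamma_j(\ell)|\le c_2(1+|\ell|)^{-\alpha_j},\qquad\gamma_1(1)\ge c_1 .$$

Let $\Theta$ be the set of parameters $(h,\sigma,\gamma_1,\gamma_2)$ that satisfy these assumptions with fixed constants. For the lower bounds we suppose that $\Theta$ has a *smooth interior point* $(h_0,\sigma_0,\gamma_1,\gamma_2)$. This means that $h_0\in C^\infty[0,b]$, and that the assumptions still hold at this point when $M_1,D_0,c_1$ are slightly increased and $M_2,A,c_2$ slightly decreased.

**Remark 1.** For continuous $f$, $D(f)>0$ means exactly that $f$ is not constant. Some condition of this kind is needed: if $f$ is constant and $\gamma_1=\gamma_2$, the law of the whole sample depends only on $h+\sigma^2$. Assumption A.5 covers fractional Gaussian noises with Hurst indices $1-\alpha_j/2$, including white additive noise.

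**Remark 2.** Two conditions differ from those of Benhaddou (2020). We use restrictions in A.3, because the extension of $h$ by zero is discontinuous under A.1. Also, that paper requires the least eigenvalue of each $N\times N$ noise covariance matrix to be at least $cN^{1-\alpha_j}$. This cannot hold for $\alpha_j<1$ and large $N$, since that eigenvalue is at most one. Its long-memory lower bound therefore does not conflict with the faster rates below.

## 3 Asymptotic minimax and adaptivity: the ordered case

For $0<\eta<1/4$, define the minimax quantile risk

$$R_N(\eta)=\inf\Big\{r:\ \sup_\Theta\Pr\big(\|\tilde h-h\|^2>r\big)\le\eta\ \text{ for some estimator }\tilde h\Big\}.$$

Throughout, $c$ and $C$ are positive constants independent of $N$, and $e_N=N^{-2s/(4s+1)}$. Statements about our estimators, including those written with $O_P$ and $o_P$, are uniform over $\Theta$.

**Theorem 1.** *Let A.1–A.5 hold and let $\Theta$ have a smooth interior point. For ordered data and large $N$, $R_N(\eta)\ge c\,r_N^{\rm ord}$. This holds even if $\sigma$ is known.*

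The next two lemmas apply to both observation schemes, with the noise variables numbered like the observations. Let $S_{11},S_{12},S_{22}$ be the averages of $\varepsilon_i^2,\varepsilon_iz_i,z_i^2$ over the observations used in Step 1. Given the noise, that step estimates

$$v_*=S_{11}h+2\sigma S_{12}f+\sigma^2S_{22}=f_*^2+x_*,$$

where

$$f_*=S_{11}^{1/2}f+\sigma S_{12}S_{11}^{-1/2},\qquad x_*=\sigma^2\big(S_{22}-S_{12}^2/S_{11}\big).\tag{6}$$

**Lemma 1.** *If $\kappa_1$ is large enough, depending only on $M_2$, then $\|\hat v-v_*\|\le Ce_N$ with probability tending to one, and $\|\hat v-v_*\|_\infty=o_P(1)$. Moreover,*

$$S_{jj'}-\mathbb I(j=j')=O_P\big(N^{-(\alpha_j+\alpha_{j'})/2}+\sqrt{\ln N/N}\big).\tag{7}$$

**Lemma 2.** *Let $\bar\varepsilon_U=n^{-1}\sum_jU_j\varepsilon_{3j}$, and take $\kappa_1$ as in Lemma 1. With probability at least $1-C(M_1,M_2)/\kappa_2-o(1)$,*

$$|\hat x-x_*|\le Ce_N+\min\Big\{2|x_*-\sigma_0^2|,\ \frac{C\kappa_2}{\sqrt N\,|\bar\varepsilon_U|}\Big\}.$$

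**Theorem 2.** *Let A.1–A.5 hold, and let $\kappa_1,\kappa_2$ be large enough, depending only on $M_1,M_2,\eta$. For ordered data and large $N$, the estimator (5) satisfies*

$$\sup_\Theta\Pr\big(\|\hat h-h\|^2>C\,r_N^{\rm ord}\big)\le\eta .$$

**Remark 3.** The estimator does not use $s$, $A$, $D_0$, $\Delta$ or the autocovariances. Its rate does not involve $\alpha_2$. When $\alpha_1\ge2s/(4s+1)$, only the nonparametric term remains, although $\sigma$ is unknown.

## 4 Asymptotic minimax and adaptivity: the unordered case

**Theorem 3.** *Let A.1–A.5 hold and let $\Theta$ have a smooth interior point. For unordered data and large $N$, $R_N(\eta)\ge c\,r_N^{\rm un}$. This holds even if both autocovariance functions are known.*

The proof rests on the following lemma, which identifies perturbations of the noise that a random permutation hides. Write ${\rm Sh}(Z_i)$ for the law of a uniform random permutation of $(Z_1,\dots,Z_N)$, and TV for total variation distance. Put $X_i=(\varepsilon_i,z_i)^\top$ and $T={\rm diag}(N^{-\alpha_1/2},N^{-\alpha_2/2})$.

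**Lemma 3.** *Fix autocovariances satisfying A.5. Below, the $\xi_i'$ are i.i.d. and independent of everything else, and $B,Q,\beta$ may depend on $N$.*

*(a) Let $\xi_i'\sim N(0,Q)$ in $\mathbb R^2$, and put $H=BB^\top+Q-I$. If*

$$\|B-I\|+\|T^{-1}BT-I\|=o(1/\ln N)\quad\text{and}\quad T^{-1}HT^{-1}\to0,$$

*then ${\rm TV}\big({\rm Sh}(X_i),{\rm Sh}(BX_i+\xi_i')\big)\to0$.*

*(b) Let $\xi_i'\sim N(0,1)$, $\beta:[0,b]\to[0,1]$ and $\varepsilon_i'=\beta(t_i)\varepsilon_i+(1-\beta^2(t_i))^{1/2}\xi_i'$. If $\|1-\beta\|_\infty=o(N^{-(1-\alpha_1)/2})$, then*

$${\rm TV}\big({\rm Sh}(t_i,\varepsilon_i,z_i),{\rm Sh}(t_i,\varepsilon_i',z_i)\big)\to0 .$$

**Theorem 4.** *Under the conditions of Theorem 2, for unordered data and large $N$, the estimator $\hat h=\hat v-\hat x$ satisfies*

$$\sup_\Theta\Pr\big(\|\hat h-h\|^2>C\,r_N^{\rm un}\big)\le\eta .$$

**Remark 4.** If $\sigma$ is unknown $(\Delta=\infty)$, the exponent in (3) is $\min\{2\alpha_1,\alpha_1+\alpha_2,1-\alpha_1\}$, whatever the smoothness $s>1/2$. Its largest value is $2/3$, reached at $\alpha_1=1/3\le\alpha_2$. It tends to zero as $\alpha_1\to1$, in agreement with the lack of identifiability under i.i.d. noise. The proofs also show that $\hat x$ is consistent for $\sigma^2$ in both schemes.

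**Remark 5.** If $\sigma$ is known and $\alpha_2<1/3$, the exponent in (3) passes through four regimes.

| Range of $\alpha_1$ | Exponent |
|---|---|
| $0<\alpha_1\le\alpha_2$ | $2\alpha_1$ |
| $\alpha_2\le\alpha_1\le(1-\alpha_2)/2$ | $\alpha_1+\alpha_2$ |
| $(1-\alpha_2)/2\le\alpha_1\le1-2\alpha_2$ | $1-\alpha_1$ |
| $1-2\alpha_2\le\alpha_1<1$ | $2\alpha_2$ |

Smoothing $y_i^2-\sigma^2$ leaves an error $\sigma^2(N^{-1}\sum z_i^2-1)$, whose square has order $N^{-2\alpha_2}$ for fractional noise (Taqqu, 1975). In the two middle regimes it is therefore better to estimate the additive level than to subtract its true value. For example, $(\alpha_1,\alpha_2)=(0.45,0.1)$ gives $N^{-0.55}$ instead of $N^{-0.2}$.

**Remark 6.** The lower bounds carry over to mean squared risk by Markov's inequality. The upper bounds are claimed only in probability. For unordered data, the sample mean of $\varepsilon$ is occasionally close to zero, and the mean squared risk may have a different order.

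## 5 Proofs

We begin with two auxiliary lemmas for the lower bounds. The permanent estimate (9) in the first is the method of Han and Niles-Weed (2024), who also compare two mixtures differing in one component. A complex interpolation lets us change all components at once.

**Lemma 4.** *Let $p_i,q_i\in L^2(\mu)$, $i\le N$, be densities with respect to a probability measure $\mu$. Put $d_i=q_i-p_i$, and let bars denote averages over $i$. Suppose that, for some $\theta\in(0,1)$ and $K\ge1$,*

$$\frac1N\sum_i\|p_i\|_\mu^2\le K,\qquad\Big\|\frac1N\sum_i(p_i-1)\otimes(p_i-1)\Big\|_{\rm op}\le\theta^2,\qquad\mu(\bar p<\theta)\le\frac KN.\tag{8}$$

*Then the random permutations of $\bigotimes_ip_i$ and $\bigotimes_iq_i$ are at total variation distance at most $C(\theta,K)\,\delta$, where*

$$\delta^2=N\|\bar d\|_\mu^2+\frac1N\sum_i\|d_i\|_\mu^2 .$$

**Proof.** Let $p^+=\bar p\vee\theta$, so that $1\le\int p^+d\mu\le1+K/N$. Work in the complex space $\mathsf H=L^2(\mu/p^+)$, where $\|\cdot\|_{\mathsf H}^2\le\|\cdot\|_\mu^2/\theta$. Put $\theta'=(1+\sqrt\theta)/2$ and $R=\sqrt\theta(1-\sqrt\theta)/(2\delta)$. We may assume $1\le R<\infty$. For complex $|\zeta|\le R$, define $\mathsf A_\zeta:\mathbb C^N\to\mathsf H$ by

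$$\mathsf A_\zeta x=N^{-1/2}\sum_ix_i(p_i+\zeta d_i).$$

Write $x=x_0N^{-1/2}\mathbf 1+x'$ with $x'\perp\mathbf 1$. Since $\langle\mathsf A_\zeta x,p^+\rangle_{\mathsf H}=x_0$ and $\|p^+\|_{\mathsf H}\ge1$, the component of $\mathsf A_\zeta x$ along $p^+$ has norm at most $|x_0|$. By (8), the orthogonal component has norm at most

$$\|\mathsf A_\zeta x-x_0p^+\|_{\mathsf H}\le|x_0|\,\|\bar p-p^++\zeta\bar d\|_{\mathsf H}+\|\mathsf A_\zeta x'\|_{\mathsf H}\le\frac{\sqrt K+1}{\sqrt N}|x_0|+\theta'|x'| .$$

The square of the right side is at most $C|x_0|^2/N+|x'|^2$. Hence the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathsf A_\zeta^*\mathsf A_\zeta$ satisfy $\lambda_1\le1+C/N$. Taking $x_0=0$ gives $\lambda_2\le\theta'^2$, and (8) gives $\sum_j\lambda_j\le C$.

Let $F_\zeta$ be the symmetrization of $\bigotimes_i(p_i+\zeta d_i)$, and let $Z$ be a circular complex Gaussian vector with covariance $\mathsf A_\zeta^*\mathsf A_\zeta$. Wick's formula and the inequality between arithmetic and geometric means give

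$$\|F_\zeta\|^2_{\mathsf H^{\otimes N}}=\frac{N^N}{N!}{\rm per}(\mathsf A_\zeta^*\mathsf A_\zeta)=\frac{N^N}{N!}\,\mathbb E\prod_i|Z_i|^2\le\frac{\mathbb E|Z|^{2N}}{N!}=\sum_{k_1+\dots+k_N=N}\prod_j\lambda_j^{k_j}.\tag{9}$$

This is at most $(1\vee\lambda_1)^N\prod_{j\ge2}(1-\lambda_j)^{-1}\le C$. Since $F_\zeta$ is a polynomial in $\zeta$, Schwarz's lemma yields $\|F_1-F_0\|_{\mathsf H^{\otimes N}}\le C/R$. By Cauchy–Schwarz, the $L^1(\mu^{\otimes N})$ norm is at most $(\int p^+d\mu)^{N/2}\le e^{K/2}$ times this. $\square$

The second lemma is standard; see Nourdin, Nualart and Poly (2013) for much stronger results on Wiener chaos.

**Lemma 5.** *Let $\Phi_k,\Phi:\mathbb R^{J'}\to\mathbb R^J$ be polynomial maps of bounded degree, with $\Phi_k\to\Phi$ coefficientwise. Suppose that the Jacobian of $\Phi$ has rank $J$ somewhere. If $a$ has a Lebesgue density, then $\Phi_k(a)\to\Phi(a)$ in total variation.*

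**Proof.** Some $J\times J$ minor is a nonzero polynomial. Append the other $J'-J$ coordinates to all the maps. This reduces the claim to $J'=J$, with a Jacobian that is invertible almost everywhere.

Approximate the density of $a$ in $L^1$ by a finite sum of nonnegative continuous functions, each supported in a small ball on which that Jacobian is close to a fixed invertible matrix. For large $k$, $\Phi_k$ is a diffeomorphism on each ball, and its inverse and Jacobian converge to those of $\Phi$. The change of variables formula and Scheffé's lemma finish the proof. $\square$

We also need two facts about the noise. First, let $\Sigma$ be the covariance matrix of $N$ consecutive terms of a sequence with spectral density at least $c|\lambda|^{\alpha_j-1}$. By Parseval and Cauchy–Schwarz, for every interval $I\subset\{1,\dots,N\}$ and $x\in\mathbb R^N$,

$$(\mathbf 1_I^\top x)^2\le C\,x^\top\Sigma x\int_{-\pi}^\pi(N\wedge|\lambda|^{-1})^2|\lambda|^{1-\alpha_j}d\lambda\le CN^{\alpha_j}x^\top\Sigma x.\tag{10}$$

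Equivalently, $\mathbf 1_I^\top\Sigma^{-1}\mathbf 1_I\le CN^{\alpha_j}$.

Second, with $\tau^2=\frac12\min_j\inf\Gamma_j>0$, we can write

$$X_i=m_i+\tau\xi_i.\tag{11}$$

Here the $\xi_i$ are i.i.d. $N(0,I_2)$ and independent of $m$. The two coordinates of $m$ are independent stationary Gaussian sequences, with spectral densities $\Gamma_j-\tau^2\ge\Gamma_j/2$, autocovariances $r_j$, and variance $\rho=1-\tau^2$.

**Proof of Theorems 1 and 3.** Let $f_0=\sqrt{h_0}$. It suffices to obtain each term of the rates separately.

*The nonparametric term.* The operator $\mathcal L\chi=-(t\chi')'+t\chi/4$ satisfies $\mathcal L\varphi_l=(l+\frac12)\varphi_l$. If $\chi\in C_c^\infty[0,\infty)$ has Laguerre coefficients $\vartheta_l$, integration by parts gives

$$\sum_l(l+\tfrac12)^{2q}\vartheta_l^2=\int_0^\infty(\mathcal L^q\chi)^2,\qquad q=0,1,\dots.\tag{12}$$

In particular, every function in $C^\infty[0,b]$ satisfies A.3 with some finite radius.

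Fix a nonzero $\chi\in C_c^\infty(0,b)$ and let $L=\lceil N^{1/(4s+1)}\rceil$. For $\omega\in\{0,1\}^L$ put $\chi_\omega(t)=\sum_{j=0}^{L-1}\omega_j\chi(Lt-jb)$. For $\chi_\omega$, the quantity (12) is at most $C_qL^{4q}$. By Hölder's inequality, the left side obeys the same bound with $s$ in place of $q$. Thus $h_\omega=h_0+c_3L^{-2s}\chi_\omega$ is admissible for small $c_3$ and large $N$.

Reveal the order and the sequence $m$ of (11). Given $m$ and the design, the $y_i$ are independent normal variables with means $f(t_i)m_{i1}+\sigma_0m_{i2}$ and variances $\tau^2(h(t_i)+\sigma_0^2)$. The Kullback–Leibler divergence of $h_\omega$ from $h_0$ is therefore at most $CN\|h_\omega-h_0\|^2\le Cc_3^2L$.

The Varshamov–Gilbert bound gives at least $2^{L/8}$ words whose functions are at mutual distance at least $ce_N$. For small $c_3$, the divergences are below $1/16$ of the logarithm of their number. Every estimator then errs by at least $ce_N/2$ with probability at least $1/2$ under one of them, for large $N$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

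The remaining terms use two points. If two laws are within total variation $1/2$, every estimator errs by at least $\|h_1-h_0\|/2$ with probability at least $1/4$ under one of them.

*The term $N^{-2\alpha_1}$ for ordered data.* Let $\zeta_i$ be $N^{-1/2}$ times a moving sum of $N$ independent standard normal variables, independent of everything else. Put $\delta=c_4N^{-\alpha_1}$ and

$$h_1=(1+\delta)h_0,\qquad\varepsilon_i'=(\varepsilon_i+\sqrt\delta\,\zeta_i)/\sqrt{1+\delta}.$$

The sequence $\sqrt\delta\zeta$ has autocovariance $\delta(1-|\ell|/N)_+\le c_4(1+|\ell|)^{-\alpha_1}$. Its spectral density is at most $\delta\min\{N,\pi^2/(N\lambda^2)\}\le Cc_4|\lambda|^{\alpha_1-1}$. So the new parameter lies in $\Theta$ for small $c_4$ and large $N$.

The new model amounts to replacing $\varepsilon$ by $\varepsilon+\sqrt\delta\zeta$. The covariance matrix of $(\zeta_i)_{i\le N}$ is $N^{-1}\sum_I\mathbf 1_I\mathbf 1_I^\top$, summed over $2N-1$ intervals. Let $\Sigma$ be the covariance matrix of $(\varepsilon_i)_{i\le N}$. By convexity and (10), the divergence is at most $\frac\delta2\mathbb E\,\zeta^\top\Sigma^{-1}\zeta\le Cc_4$. Pinsker's inequality completes the proof of Theorem 1.

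*The three memory terms for unordered data.* Keep $\gamma_1,\gamma_2$ fixed. Unordered data can be generated by permuting the noise and then attaching fresh design points, so Lemma 3 applies. In each of the following cases, the two laws have total variation distance tending to zero whenever $0\le\delta=o(\delta_N)$.

1. Let $\delta_N=N^{-\alpha_1}$, and compare $(f_0,\sigma_0)$ with $((1+\delta)f_0,\sigma_0)$. Use Lemma 3(a) with $B={\rm diag}(1+\delta,1)$ and $Q=0$.

2. Let $\delta_N=N^{-(\alpha_1+\alpha_2)/2}$, and compare $(f_0,\sigma_0)$ with $(f_0+\delta,\sigma_0)$. Use Lemma 3(a) with $BX_i=(\varepsilon_i,z_i+\delta\varepsilon_i/\sigma_0)^\top$ and $Q=0$. Here $T^{-1}BT-I=o(N^{-\alpha_1})$.

3. Let $\delta_N=(\Delta+N^{-\alpha_2})\wedge N^{-(1-\alpha_1)/2}$. Compare $(f_1,\sigma_0)$ with $(f_0,\sigma_1)$, where $f_1^2=h_0+\delta$ and $\sigma_1^2=\sigma_0^2+(\delta\wedge\Delta)$. By Lemma 3(b) with $\beta=f_0/f_1$, the first model may be replaced by
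$$y_i=f_0(t_i)\varepsilon_i+\sigma_0z_i+\sqrt\delta\,\xi_i'.$$
To compare this with the second model, use Lemma 3(a) with $B={\rm diag}(1,\sigma_0/\sigma_1)$ and $Q={\rm diag}(0,\delta/\sigma_1^2)$. The only entry of $H$ that can be nonzero is $H_{22}=(\delta-\Delta)_+/\sigma_1^2=o(N^{-\alpha_2})$.

In each case some fixed $c>0$ makes the distance at most $1/2$ for $\delta=c\delta_N$ and all large $N$. Otherwise, taking $c=1/k$ along a subsequence $N_k$ would contradict the convergence just shown.

The perturbation of $h_0$ is a combination of the smooth functions $1,f_0,h_0$ with coefficients $O(\delta)$, and it has norm at least $c\delta$. Both parameters therefore lie in $\Theta$ for large $N$, and $R_N(\eta)\ge c\delta_N^2$. $\square$

**Proof of Lemma 3.** We apply Lemma 4 conditionally on the sequence $m$ of (11). As in the theory of long-memory empirical processes (Dehling and Taqqu, 1989), only finitely many Hermite coefficients fluctuate by more than $N^{-1/2}$. For part (a), we match all of these exactly by a coupling.

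*Step 1: Hermite coordinates.* Let $\mu=N(0,I_2)$ and $\alpha=(\alpha_1,\alpha_2)$, and let $k,l$ be multi-indices in $\mathbb N_0^2$. The transform $p\mapsto\int e^{u\cdot x-u\cdot u/2}p(x)\mu(dx)$ of Bargmann (1961) sends the normalized Hermite polynomials to $\mathsf e_k(u)=u^k/\sqrt{k!}$. It is therefore an isometry for the norm

$$\|F\|_\mu^2=\pi^{-2}\int_{\mathbb C^2}|F(u)|^2e^{-|u|^2}du .$$

We identify densities with their transforms. For a centered Gaussian vector $w$, put $W(w)=e^{u\cdot w}/\mathbb Ee^{u\cdot w}$. Given $m$, the $X_i$ are independent with densities $p_i=W(m_i)$, and

$$\mathbb E\,p_i(u)p_{i'}(u')=\exp\{r_1(i-i')u_1u_1'+r_2(i-i')u_2u_2'\}.$$

Thus coefficients with different multi-indices are orthogonal. With $r^k=r_1^{k_1}r_2^{k_2}$, the coefficient of $\mathsf e_k$ in $\bar p$ has second moment $V_k=N^{-2}\sum_{i,i'}r(i-i')^k$.

Let $\bar r_j(\ell)=\min\{\rho,C(1+|\ell|)^{-\alpha_j}\}$, with $C$ large. Then $V_k\le N^{-1}\sum_{|\ell|<N}\bar r(\ell)^k$, so

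$$V_k\le CN^{-k\cdot\alpha}\quad(k\cdot\alpha<1),\qquad V_k\le CN^{-1}\ln N\quad(k\cdot\alpha=1).\tag{13}$$

Fix $\kappa\in(1,1/\rho)$. Then

$$\sum_{k\cdot\alpha>1}\kappa^{|k|}\sum_{\ell\in\mathbb Z}\bar r(\ell)^k<\infty.\tag{14}$$

Indeed, each such $k$ dominates one of finitely many minimal indices $k^0$ with $k^0\cdot\alpha>1$, and $\bar r^k\le\bar r^{k^0}\rho^{|k-k^0|}$.

Let $\Pi$ be the projection onto the span of the $\mathsf e_k$ with $k\cdot\alpha\le1$, and let $\Pi^\perp=I-\Pi$.

*Step 2: condition (8).* Fix $\theta\in(\sqrt\rho,1)$. We have $\mathbb E\|p_i\|_\mu^2=\sum_k\rho^{|k|}<\infty$. The Gaussian sequence $m$ has a spectral density and is therefore ergodic. Hence $N^{-1}\sum_i(p_i-1)\otimes(p_i-1)$ converges in Hilbert–Schmidt norm to ${\rm diag}(\rho^{|k|})_{k\ne0}$, whose operator norm is $\rho<\theta^2$.

Markov's inequality, and equivalence of norms on the finite-dimensional range of $\Pi$, give for every $q\ge2$

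$$\mu(\bar p<\theta)\le C_q\|\Pi\bar p-1\|_\mu^q+C\|\Pi^\perp\bar p\|_\mu^2 .$$

For $q>2/(\alpha_1\wedge\alpha_2)$, this is $O_P(1/N)$ by (13) and (14). So (8) holds with probability arbitrarily close to one when $K$ and $N$ are large. By convexity of total variation, it remains in each part to construct conditional densities $q_i$ for the perturbed sample such that

$$N\|\bar d\|_\mu^2+\frac1N\sum_i\|d_i\|_\mu^2=o_P(1).\tag{15}$$

*Step 3: part (b).* Use the reference measure $g\otimes\mu$, which leaves (8) unchanged. The density $q_i$ is obtained by multiplying the $k$th coefficient of $p_i$ by $\beta(t)^{k_1}$. Since $1-\beta^{k_1}\le k_1(1-\beta)$, the expectation of the left side of (15) is at most

$$\|1-\beta\|_\infty^2\sum_kk_1^2\big(NV_k+\rho^{|k|}\big)\le C\|1-\beta\|_\infty^2\sum_{|\ell|<N}\bar r_1(\ell)\le C\|1-\beta\|_\infty^2N^{1-\alpha_1}.$$

This tends to zero, which proves (b).

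*Step 4: the perturbation in part (a).* Given $m$, the density of $BX_i+\xi_i'$ is $\mathcal Up_i$, where

$$\mathcal UF(u)=F(B^\top u)\,e^{u^\top Hu/2}.$$

Since $B\to I$ and $H\to0$, we have $|u|^2-|u^\top Hu|\ge|B^\top u|^2/\kappa$ for large $N$. The substitution $u'=B^\top u$ and dominated convergence then give

$$\|\mathcal U\mathsf e_k\|_\mu^2\le C\kappa^{|k|},\qquad\|(\mathcal U-I)\mathsf e_k\|_\mu\to0\ \text{ for each }k.\tag{16}$$

In the variable $\tilde u=Tu$, the operator $\mathcal U$ has the same form, with $\tilde B=T^{-1}BT\to I$ and $\tilde H=T^{-1}HT^{-1}\to0$. So for fixed $l$ we have $\mathcal U\tilde u^l=\sum_kb_k\tilde u^k$ with $\sum_kk!\,b_k^2\le C$. Because $\tilde u^k=N^{-k\cdot\alpha/2}u^k$, it follows that

$$\|\Pi^\perp\mathcal U\mathsf e_l\|_\mu^2\le CN^{l\cdot\alpha-\alpha_*},\qquad\alpha_*=\min\{k\cdot\alpha:k\cdot\alpha>1\}>1.\tag{17}$$

*Step 5: the coupling.* Let $\mathcal K=\{k:0<k\cdot\alpha\le1\}$ and $J=|\mathcal K|$. Divide $\{1,\dots,N\}$ into intervals $I_1,\dots,I_J$ whose lengths differ by at most one. By (10), for a small fixed $c_0$, the covariance matrix of the $j$th coordinate of $m$ dominates $c_0N^{-\alpha_j}\sum_\nu\mathbf 1_{I_\nu}\mathbf 1_{I_\nu}^\top$. We may therefore write

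$$m_i=w_i+Ta_\nu,\qquad i\in I_\nu,$$

where $a=(a_1,\dots,a_J)\sim N(0,c_0I_{2J})$ is independent of the centered Gaussian array $w$. The two coordinates of $w$ are independent. Their covariances $r_j^w(i,i')$ differ from $r_j(i-i')$ by at most $c_0N^{-\alpha_j}$, and are bounded in modulus by $\bar r_j(i-i')$.

Put $G_\nu=N^{-1}\sum_{i\in I_\nu}W(w_i)$ and $G=\sum_\nu G_\nu$. Then $\bar p$ equals

$$\mathsf P_a=\sum_\nu G_\nu\exp(\tilde u\cdot a_\nu-c_0\,\tilde u\cdot\tilde u/2).$$

For fixed $w$, define polynomial maps $\Phi,\Phi':\mathbb R^{2J}\to\mathbb R^{\mathcal K}$ by extracting coefficients:

$$\Phi_k(a)=[\tilde u^k](\mathsf P_a-G),\qquad\Phi_k'(a)=[\tilde u^k](\mathcal U\Pi\mathsf P_a-G).$$

As in (13), $[\tilde u^l]G_\nu$ is $O_P(1)$ if $l\cdot\alpha<1$, and $O_P(\sqrt{\ln N})$ if $l\cdot\alpha=1$. Only indices $l\le k$ with $l\ne k$ enter $\Phi_k$. So $\Phi$ has $O_P(1)$ coefficients, and

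$$\Phi_k(a)=\frac1{k!}\sum_\nu\frac{|I_\nu|}Na_\nu^k+\text{terms of lower degree}.\tag{18}$$

Next, $\Phi'_k-\Phi_k=[\tilde u^k](\mathcal U-I)\Pi\mathsf P_a$. For fixed $l$, we have $[\tilde u^k](\mathcal U-I)\tilde u^l\to0$. When $l\cdot\alpha=1$, this coefficient is $O(\|\tilde B-I\|)=o(1/\ln N)$, because $\tilde u^l(e^{\tilde u^\top\tilde H\tilde u/2}-1)$ has no monomial indexed by $\mathcal K$. Hence $\Phi'-\Phi$ has $o_P(1)$ coefficients.

We claim that every coefficientwise limit of maps of the form (18) has rank $J$ somewhere. The vectors $(\partial_jx^k/k!)_{k\in\mathcal K}$, for $x\in\mathbb R^2$ and $j=1,2$, span $\mathbb R^{\mathcal K}$, since a polynomial with zero gradient and no constant term vanishes. Choose $J$ independent ones and assign one to each block. The corresponding Jacobian minor of the leading part of (18) is a nonzero homogeneous polynomial. It is the top-degree part of the same minor of the full map, which proves the claim.

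Lemma 5 and a subsequence argument now give the following. Along any deterministic sequence of such maps with bounded coefficients and $\Phi'-\Phi\to0$, the total variation distance between $\Phi(a)$ and $\Phi'(a)$ tends to zero. By tightness, the conditional distance given $w$ is $o_P(1)$.

Take a maximal coupling of these two conditional laws, and lift it using the conditional law of $a$ given each image. This produces $a$ and $a'$, each $N(0,c_0I_{2J})$ and each independent of $w$, such that

$$\Pr\big(\Pi\mathsf P_a=\Pi\,\mathcal U\Pi\mathsf P_{a'}\big)\to1.\tag{19}$$

(Both constant coefficients equal one.) Put $m_i'=w_i+Ta_\nu'$ and $q_i=\mathcal UW(m_i')$. Since $m'$ has the law of $m$, the $q_i$ generate the perturbed sample.

*Step 6: the remainder.* On the event in (19),

$$\bar d=\mathcal U\mathsf P_{a'}-\mathsf P_a=\Pi^\perp\mathcal U\Pi\mathsf P_{a'}+(\mathcal U-I)\Pi^\perp\mathsf P_{a'}+\Pi^\perp(\mathsf P_{a'}-G)-\Pi^\perp(\mathsf P_a-G).$$

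Each term on the right involves only one of $a,a'$, so its law does not depend on the coupling. We bound the mean squared norms using orthogonality of the coefficients.

The first term contributes $O(N^{-\alpha_*}\ln N)$, by (13) and (17). The second contributes $\sum_{k\cdot\alpha>1}V_k\|(\mathcal U-I)\mathsf e_k\|_\mu^2$, which is $o(1/N)$ by (14), (16) and dominated convergence. Since $G=\mathbb E[\mathsf P_a\mid w]$, each of the last two contributes

$$\frac1{N^2}\sum_{k\cdot\alpha>1}\sum_{i,i'}\big\{r(i-i')^k-r^w(i,i')^k\big\}.$$

For fixed $k$ the summand tends to zero uniformly in $i,i'$, and it is bounded by $2\bar r(i-i')^k$. By (14), this contribution is also $o(1/N)$.

Finally, comparing $p_i$ and $W(m_i')$ with $W(w_i)$ gives, uniformly in $i$,

$$\mathbb E\|d_i\|_\mu^2\le3\sum_k\rho^{|k|}\|(\mathcal U-I)\mathsf e_k\|_\mu^2+6\sum_k\big\{\rho^{|k|}-r^w(i,i)^k\big\}\to0 .$$

This proves (15), and hence (a). $\square$

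**Proof of Lemma 1.** Given the permutation, if there is one, the variance of $S_{jj'}$ is at most $2n^{-2}\sum_{i,i'\le N}|\gamma_j(i-i')\gamma_{j'}(i-i')|$. This proves (7). Put $Y_i=M_2(|\varepsilon_i|+|z_i|)\ge|y_i|$. By Chebyshev's inequality,

$$\sum_{i\le N}Y_i^8\le C(M_2)N\tag{20}$$

with probability tending to one.

*Approximation.* The space $\mathcal V_M$ consists of the functions $e^{-t/2}p(t)$ with $p$ a polynomial of degree less than $M$. Expanding $p$ in Legendre polynomials on $[0,b]$ gives

$$\|\chi\|_\infty\le CM\|\chi\|\quad(\chi\in\mathcal V_M),\qquad\text{equivalently}\qquad\sum_{l<M}\tilde\varphi_l^2\le CM^2.\tag{21}$$

Discarding the terms with $l>M^2/(2e^2b)$ in A.3 costs at most $CM^{-2s}$ in norm. For the remaining $l$, write $L_l(t)=\sum_j\binom lj(-t)^j/j!$. On $[0,b]$, the term of degree $j\ge M$ is at most $(lb)^j/j!^2\le2^{-j}$ in modulus. Since $\sum_l|\theta_l|\le C$, we obtain $\|h-P_Mh\|\le CM^{-2s}$. The same bound holds for the constant function, by Taylor expansion of $e^{t/2}$.

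Dyadic summation with (21) gives $\|h-P_Mh\|_\infty\le CM^{1-2s}$. So for large $M$, the polynomial $e^{t/2}P_Mh$ takes values in a fixed compact subinterval of $(0,\infty)$. The square root on that interval, and $e^{t/4}$ on $[0,b]$, can be approximated within $M^{-2s}$ by polynomials of degree $O(\ln M)$. Composing these in $f=e^{-t/2}e^{t/4}(e^{t/2}h)^{1/2}$ shows that

$$\|f-P_Mf\|\le C(\ln M/M)^{2s}.$$

By (7), $S_{12}(\ln N)^{2s}=o_P(1)$. Thus, with probability tending to one, for all $M\in\mathcal M$,

$$\|v_*-P_Mv_*\|\le C_1M^{-2s},\qquad\|v_*-P_Mv_*\|_\infty\le CM^{1-2s}.\tag{22}$$

*Stochastic error.* Condition on the noise and the permutation, and assume (20). Then $\|\hat v_M-P_Mv_*\|^2=n^{-2}|\sum_jZ_j|^2$ for independent centered vectors $Z_j\in\mathbb R^M$. They satisfy ${\rm Cov}(Z_j)\preceq Y_{3j-2}^4I$ and, by (21), $\mathbb E|Z_j|^4\le CY_{3j-2}^8M^3$.

The squared norm therefore has mean at most $C_0M/N$, with $C_0=C_0(M_2)$. Its variance is at most

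$$n^{-4}\Big\{\sum_j\mathbb E|Z_j|^4+2\sum_{j\ne j'}{\rm tr}\big({\rm Cov}(Z_j){\rm Cov}(Z_{j'})\big)\Big\}\le C\Big(\frac{M^3}{N^3}+\frac M{N^2}\Big).$$

The probability that it exceeds $2C_0M/N$ for some $M\in\mathcal M$ is at most $C\sum_{M\in\mathcal M}(M/N+1/M)=O(1/\ln N)$.

*Selection.* Let $M_*\asymp N^{1/(4s+1)}$ be the least $M\in\mathcal M$ with $C_1M^{-2s}\le\sqrt{M/N}$. On the events above, $\|\hat v_M-v_*\|\le(1+\sqrt{2C_0})\sqrt{M/N}$ for all $M\ge M_*$ in $\mathcal M$. If $\kappa_1\ge2(1+\sqrt{2C_0})$, the selected level is therefore at most $M_*$, and

$$\|\hat v-v_*\|\le2\kappa_1\sqrt{M_*/N}\le Ce_N .$$

Since $\hat v\in\mathcal V_{M_*}$, (21) and (22) give $\|\hat v-v_*\|_\infty\le CM_*^{1-2s}\to0$. $\square$

**Proof of Lemma 2.** Condition on the noise, the permutation, and all design points except the $t_{3j}$. By Lemma 1, we may assume that (20) holds, that $\|\hat v-v_*\|\le Ce_N$, and that $\|\hat v-v_*\|_\infty$ and the left sides of (7) are small. Then $\mathcal X$ contains a neighborhood of $x_*$ of fixed size. For $x\in\mathcal X$, the functions $f_*$, $\phi_x$ and $\phi_x^*=(v_*-x)^{1/2}$ lie between positive constants, and $\|\phi_x-\phi_x^*\|\le Ce_N$.

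Expanding the determinant (Andréief's identity) gives, for any smooth $F$,

$$\langle F(\phi),\Psi[\phi]\rangle=\frac16\,\mathbb E\Big\{F[\phi(t_1),\phi(t_2),\phi(t_3)]\prod_{i<j\le3}(\phi(t_i)-\phi(t_j))^2\Big\}.\tag{23}$$

Here $t_1,t_2,t_3$ are fresh draws from $g$. The second divided difference $F[\cdot,\cdot,\cdot]$ equals $F''/2$ at an intermediate point.

Apply (23) with $\phi=\phi_x^*$ and $F(u)=(u^2+x-x_*)^{1/2}$. Then $F(\phi_x^*)=f_*$ and $F''=(x-x_*)/F^3$. Also $|\phi_x^*(t)-\phi_x^*(t')|\ge c|f(t)-f(t')|$, so $D(\phi_x^*)\ge cD_0$. Hence $\langle f_*,\Psi[\phi_x^*]\rangle$ has the sign of $x-x_*$ and modulus at least $c|x-x_*|$.

Put $\Lambda(x)=\langle f,\Psi[\phi_x]\rangle=S_{11}^{-1/2}\langle f_*,\Psi[\phi_x]\rangle$. The map $\Psi$ is Lipschitz in $\|\cdot\|$ on uniformly bounded sets, so

$${\rm sign}(x-x_*)\,\Lambda(x)\ge c|x-x_*|-Ce_N,\qquad x\in\mathcal X.\tag{24}$$

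In particular, the continuous function $\Lambda$ has a zero $x_\circ$ with $|x_\circ-x_*|\le Ce_N$.

Let $\bar z_U=n^{-1}\sum_jU_jz_{3j}$. Since $|U_j|\le C(1+Y_{3j-1})$, (20) gives, conditionally,

$$\mathbb E\,\mathsf L(\chi)=\bar\varepsilon_U\langle f,\chi\rangle+\sigma\bar z_U\langle\chi\rangle,\qquad{\rm Var}\,\mathsf L(\chi)\le C\|\chi\|^2/N.\tag{25}$$

Thus $Z(x)=\mathsf L(\Psi[\phi_x])-\bar\varepsilon_U\Lambda(x)$ is centered. Both $\Psi[\phi_x]$ and its derivative in $x$ are bounded, so

$$\mathbb E\sup_{\mathcal X}|Z|\le\mathbb E|Z(0)|+\int_{\mathcal X}\mathbb E|Z'(x)|\,dx\le C(M_1,M_2)/\sqrt N .$$

Outside an event of probability $C(M_1,M_2)/\kappa_2$, we have $\sup|Z|\le\kappa_2/\sqrt N$. Then $x_\circ$ belongs to the set (4), so $|\hat x-\sigma_0^2|\le|x_\circ-\sigma_0^2|$. This gives the first bound in the minimum. Also $|\bar\varepsilon_U\Lambda(\hat x)|\le2\kappa_2/\sqrt N$, which with (24) gives the second. $\square$

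**Proof of Theorem 2.** By Lemma 1, $\langle f,\psi\rangle={\rm Cov}_g(f,f^2)+o_P(1)$. By A.1 and A.4, ${\rm Cov}_g(f,f^2)\ge2M_1{\rm Var}_g(f)\ge c$.

Averaging over the $t_{3j-1}$ and using $\langle\psi\rangle=0$, we find

$$\bar\varepsilon_U=\frac{\langle f,\psi\rangle}n\sum_j\varepsilon_{3j-1}\varepsilon_{3j}+O_P(N^{-1/2}),\qquad\bar z_U=\frac{\langle f,\psi\rangle}n\sum_j\varepsilon_{3j-1}z_{3j}+O_P(N^{-1/2}).$$

So $\bar\varepsilon_U=\langle f,\psi\rangle\gamma_1(1)+o_P(1)$ is bounded away from zero with probability tending to one. Choose $\kappa_2$ so that the exceptional probability in Lemma 2 is eventually below $\eta/2$, and work outside that event. Then $\|\tilde f-f_*\|=O_P(e_N)$.

Next,

$$\varepsilon_{3j-1}z_{3j}-\varepsilon_{3j-2}z_{3j-2}=\varepsilon_{3j-1}(z_{3j}-z_{3j-2})+z_{3j-2}(\varepsilon_{3j-1}-\varepsilon_{3j-2}).$$

By A.5, both increment sequences have bounded spectral densities. Conditioning on the other noise shows that each of the two sums over $j$ has variance $O(N)$. Hence $\bar z_U=\langle f,\psi\rangle S_{12}+O_P(N^{-1/2})$.

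By (6), $\langle f_*,\psi\rangle\langle f_*,\chi\rangle=\langle f,\psi\rangle\big(S_{11}\langle f,\chi\rangle+\sigma S_{12}\langle\chi\rangle\big)$. When we subtract $\mathsf L(\chi)$ and use (25), the terms in $S_{12}$ cancel. For $\chi\in\{1,\psi\}$ this leaves

$$\mathsf K(\chi)=\big(S_{11}\langle f,\psi\rangle-\bar\varepsilon_U\big)\langle f,\chi\rangle+O_P(e_N).$$

The factor in parentheses equals $\langle f,\psi\rangle(1-\gamma_1(1))+o_P(1)$, and $1-\gamma_1(1)\ge\inf\Gamma_1\ge c$. Therefore $\mathsf K(1)/\mathsf K(\psi)=\langle f\rangle/\langle f,\psi\rangle+O_P(e_N)$.

Substitution in (5) gives $\|\hat f-S_{11}^{1/2}f\|=O_P(e_N)$ and $\|\hat f\|_\infty=O_P(1)$. By (7),

$$\|\hat h-h\|=O_P(e_N+|S_{11}-1|)=O_P(e_N+N^{-\alpha_1}).\qquad\square$$

**Proof of Theorem 4.** Now $U_j=1$. Given the permutation, $\bar\varepsilon_U$ is a centered Gaussian average with weights summing to one. By (10) with $I=\{1,\dots,N\}$, its variance is at least $cN^{-\alpha_1}$. Hence $1/|\bar\varepsilon_U|=O_P(N^{\alpha_1/2})$.

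By (6) and (7),

$$\|f_*^2-h\|=O_P\big(N^{-\alpha_1}+N^{-(\alpha_1+\alpha_2)/2}+e_N\big),\qquad|x_*-\sigma_0^2|\le\Delta+O_P(N^{-\alpha_2}+e_N).$$

Finally,

$$\|\hat h-h\|\le\|\hat v-v_*\|+\|f_*^2-h\|+|\hat x-x_*| .$$

Choose $\kappa_2$ as in the previous proof. Lemmas 1 and 2 then bound the right side by $C(r_N^{\rm un})^{1/2}$, with probability at least $1-\eta$ for large $N$. $\square$

## References

Bargmann, V. (1961), 'On a Hilbert space of analytic functions and an associated integral transform', *Communications on Pure and Applied Mathematics*, **14**, 187–214.

Benhaddou, R. (2020), 'Estimation in nonparametric regression model with additive and multiplicative noise via Laguerre series', arXiv:2012.11809.

Brown, L.D., Levine, M. (2007), 'Variance estimation in nonparametric regression via the difference sequence method', *Annals of Statistics*, **35**, 2219–2232.

Cai, T.T., Wang, L. (2008), 'Adaptive variance function estimation in heteroscedastic nonparametric regression', *Annals of Statistics*, **36**, 2025–2054.

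Chesneau, C., El Kolei, S., Kou, J., Navarro, F. (2020), 'Nonparametric estimation in a regression model with additive and multiplicative noise', *Journal of Computational and Applied Mathematics*, **380**.

Comte, F., Genon-Catalot, V. (2018), 'Laguerre and Hermite bases for inverse problems', *Journal of the Korean Statistical Society*, **47**, 273–296.

Dehling, H., Taqqu, M.S. (1989), 'The empirical process of some long-range dependent sequences with an application to U-statistics', *Annals of Statistics*, **17**, 1767–1783.

Guo, H., Koul, H.L. (2008), 'Asymptotic inference in some heteroscedastic regression models with long memory design and errors', *Annals of Statistics*, **36**, 458–487.

Han, Y., Niles-Weed, J. (2024), 'Approximate independence of permutation mixtures', arXiv:2408.09341.

Kulik, R., Raimondo, M. (2009), 'Wavelet regression in random design with heteroscedastic dependent errors', *Annals of Statistics*, **37**, 3396–3430.

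Kulik, R., Wichelhaus, C. (2011), 'Nonparametric conditional variance and error density estimation in regression models with dependent errors and predictors', *Electronic Journal of Statistics*, **5**, 856–898.

Kulik, R., Wichelhaus, C. (2012), 'Conditional variance estimation in regression models with long memory', *Journal of Time Series Analysis*, **33**, 468–483.

Lam, C., Yao, Q., Bathia, N. (2011), 'Estimation of latent factors for high-dimensional time series', *Biometrika*, **98**, 901–918.

Lepski, O.V. (1991), 'On a problem of adaptive estimation in Gaussian white noise', *Theory of Probability and Its Applications*, **35**, 454–466.

Liang, Y., Han, Y. (2025), 'Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions', arXiv:2509.12584.

Nourdin, I., Nualart, D., Poly, G. (2013), 'Absolute continuity and convergence of densities for random vectors on Wiener chaos', *Electronic Journal of Probability*, **18**(22).

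Taqqu, M.S. (1975), 'Weak convergence to fractional Brownian motion and to the Rosenblatt process', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **31**, 287–302.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

Yang, Y. (2001), 'Nonparametric regression with dependent errors', *Bernoulli*, **7**, 633–655.
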